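\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[How rough can the volatility be?]{Exit-time control on the half-line: how rough can the volatility be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the semilinear Hamilton--Jacobi--Bellman equation of finite-horizon drift control on the half-line. The Hamiltonian and the boundary data satisfy standard Lipschitz and growth conditions, and the volatility $\sigma(x,t)$ is continuous, bounded and bounded away from zero. We prove that a bounded classical solution exists if the rectangular increments of $\log\sigma$ satisfy a Dini condition. This covers products $\sigma_1(x)\sigma_2(t)$ with merely continuous factors. We then construct matching counterexamples, for all data that do not admit a solution independent of $x$. In particular, for a positive $\mathcal C^2$ function $F$, the volatility $F(A(x),B(t))$ gives a bounded classical solution for all bounded continuous $A,B$ if and only if $F$ is a product. For sums $A(x)+B(t)$ with concave moduli of continuity $\omega_1,\omega_2$, the exact condition for the whole class is $\int_0^1\omega_1(r)\omega_2(r^2)\,dr/r<\infty$. Finally, the mean oscillation version of our condition is not sufficient, even with a power rate.
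\end{abstract}

\maketitle

\section{Introduction}

A controller who steers the drift of a one-dimensional diffusion until it hits zero, or until a fixed date, is led to a semilinear Hamilton--Jacobi--Bellman (HJB) equation on the half-line. The standard verification theorem asks for a classical solution of this equation, that is, one of class $\mathcal C^{2,1}$. Zawisza \cite{Z} obtained such a solution, with a bounded gradient, as the limit of the gradient iteration. He assumed that the volatility $\sigma(x,t)$ is Lipschitz continuous, bounded and bounded away from zero, and that the expected terminated hitting time is Lipschitz in the starting point.

In \cite[Proposition 4.2]{Z} the hitting time condition is verified for products $\sigma_1(x)\sigma_2(t)$ with a regular first factor and a merely continuous second factor. Such products need not satisfy the Lipschitz assumption of the existence theorem. This raises two questions. How far can the regularity of $\sigma$ be lowered? Is the product form only a convenience? We show that the relevant quantity is the rectangular increment
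\begin{equation}\label{cross}
\log\frac{\sigma(x,t)\,\sigma(\bar x,\bar t)}{\sigma(x,\bar t)\,\sigma(\bar x,t)},
\end{equation}
which vanishes identically exactly for products.

The best sufficient conditions that we know come from the linear theory, and each requires regularity in one of the two variables. Dong, Escauriaza and Kim \cite[Theorem 3.2]{DEK} prove $\mathcal C^{2,1}$ regularity when the coefficient and the source term are continuous and have Dini mean oscillation in $x$. Dong \cite{Dong} (see also Dong and Kim \cite{DK}) assumes Dini continuity in time and in all but one space variable, which on the line means Dini continuity in $t$. Neither result applies to a product of two rough factors. A change of time removes $\sigma_2$ from the coefficient, but moves it into the source term. On the negative side, it is known since the examples of Il'in \cite{Ilin} and Kruzhkov \cite{Kr1} that continuity is not enough. When regularity is measured by a single modulus of continuity, the Dini condition is the accepted threshold; see Baderko and Semenov \cite{BS} for fundamental solutions on the line.

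We keep the assumptions of \cite{Z} on the Hamiltonian and the boundary data, and we let $\sigma$ be continuous, bounded and bounded away from zero. For the negative statements we exclude only those data for which the problem has a solution independent of $x$. The results are as follows.
\begin{enumerate}
\item A bounded classical solution exists if \eqref{cross} satisfies a Dini condition on parabolic rectangles (Theorem \ref{main}). No rate of continuity is required in either variable.

\item For volatilities with prescribed concave moduli of continuity in $x$ and in $t$ we find the exact threshold, both without structural assumptions and for the form $F(A(x),B(t))$ with $F\in\mathcal C^2$ (Theorem \ref{sharp}). Beyond the threshold, a generic volatility in the class gives no bounded classical solution. Products are the only form of this kind for which continuity suffices (Corollary \ref{rigid}).

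\item The natural common weakening of our condition and that of \cite{DEK} is not sufficient. There is a volatility with no bounded classical solution whose logarithm, on every parabolic cylinder of radius $r$, is within $O(r^{1/8})$ in mean square of a sum $\ell_1(x)+\ell_2(t)$ (Theorem \ref{mean}).
\end{enumerate}
For example, for the moduli $|\log r|^{-\alpha_1}$ in $x$ and $|\log r|^{-\alpha_2}$ in $t$, with $\alpha_1,\alpha_2>0$, we obtain three different answers.
\begin{center}
\begin{tabular}{l|l}
form of $\sigma$ & every member of the class gives a bounded classical solution\\ \hline
arbitrary & if and only if $\max(\alpha_1,\alpha_2)>1$\\
$A(x)+B(t)$ & if and only if $\alpha_1+\alpha_2>1$\\
$A(x)B(t)$ & always
\end{tabular}
\end{center}
The first row agrees with the classical picture, and we have not found the other two in the literature. Our sharpness statements concern classes of volatilities. We do not claim that the Dini condition is necessary for an individual $\sigma$, and we do not recover the theorem of \cite{DEK}.

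The proofs use a sequence of problems with coefficients frozen on shrinking cylinders, in the manner of Wang \cite{Wang}. Here the coefficient is frozen to a product instead of a constant. All the counterexamples come from one asymptotic formula for $\log|D_x^2u|$. Formulas of this exponential type are known for elliptic equations; see Maz'ya and McOwen \cite{MM}.

Section 2 describes the problem. Section 3 contains the existence theorem, and Section 4 the counterexamples. Notation and the standard facts that we quote are in the Appendix.

\section{Problem description}

Let $G:=(0,+\infty)\times[0,T)$ and $\partial_pG:=([0,+\infty)\times\{T\})\cup(\{0\}\times[0,T])$. We study
\begin{equation}\label{eq}
\begin{cases}
D_tu+\frac{\sigma^2(x,t)}{2}D_x^2u+H(D_xu,u,x,t)=0, & (x,t)\in G,\\
u(x,t)=\beta(x,t), & (x,t)\in\partial_pG.
\end{cases}
\end{equation}
In drift control, $H(p,u,x,t)$ is the maximum of $b(x,t,\alpha)p+h(x,t,\alpha)u+l(x,t,\alpha)$ over a compact set of controls $\alpha$. We do not need this form. A \emph{classical solution} is a solution in $\mathcal C^{2,1}(G)\cap\mathcal C(\bar G)$. The following conditions will be used.

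\begin{itemize}
\item[{\bf C1)}] The function $\sigma:\R\times[0,T]\to(0,+\infty)$ is continuous, bounded and bounded away from zero.

\item[{\bf C2)}] The function $\beta$ is bounded and $|\beta(x,t)-\beta(\bar x,\bar t)|\le L_\beta(|x-\bar x|+|t-\bar t|)$ on $\partial_pG$.

\item[{\bf C3)}] The function $H$ is Lipschitz on compact subsets of $\R^3\times[0,T]$, and for some $K>0$
\[
|H(p,u,x,t)|\le K(1+|p|+|u|),\qquad |H(p,u,x,t)-H(\bar p,\bar u,x,t)|\le K(|p-\bar p|+|u-\bar u|).
\]

\item[{\bf C4)}] For every compact rectangle $U\subset G$ we have $\int_0^1\rho_U(r)\,\frac{dr}{r}<+\infty$, where
\[
\rho_U(r):=\sup\left\{\left|\log\frac{\sigma(x,t)\sigma(\bar x,\bar t)}{\sigma(x,\bar t)\sigma(\bar x,t)}\right|:\ (x,t),(\bar x,\bar t)\in U,\ |x-\bar x|\le r,\ |t-\bar t|\le r^2\right\}.
\]

\item[{\bf C5)}] There is no $y\in\mathcal C^1([0,T])$ such that $u(x,t)=y(t)$ solves \eqref{eq}.
\end{itemize}

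Conditions C2) and C3) are A2) and A3) of \cite{Z}. Conditions C1) and C4) replace A1), and the hitting time condition A4) is not assumed. Condition C5) does not involve $\sigma$. It is needed for any counterexample, since a solution independent of $x$ is a classical solution for every volatility. It holds whenever $\beta(\cdot,T)$ is not constant. It also holds for $H\equiv1$, $\beta\equiv0$, which is the equation for the expected terminated hitting time.

By a \emph{strong solution} we mean a function $u\in\mathcal C(\bar G)$ that is bounded together with $D_xu$, belongs to $W^{2,1}_6(U)$ for every compact rectangle $U\subset G$, satisfies the equation almost everywhere, and equals $\beta$ on $\partial_pG$. Throughout, $a:=\sigma^2/2$, and $\nu\in(0,1)$ is such that $\nu\le a\le1/\nu$.

\section{Main result}

\begin{thm}\label{main}
Under conditions C1)--C4), problem \eqref{eq} has a unique bounded classical solution $u$. The derivative $D_xu$ is bounded, and the gradient iteration converges to $u$ at a geometric rate, uniformly on $G$ together with the first derivative in $x$.
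\end{thm}

The proof closes this section. We first construct a strong solution, for which C4) is not needed. This part is standard. It combines the weighted-norm contraction used in \cite{Z} with Kruzhkov's doubling of the space variable \cite{Kr2}. For $v\in\mathcal C_b^{1,0}$, let $\mathcal Tv$ be the strong solution $w$ of the linear problem
\begin{equation}\label{lin}
D_tw+aD_x^2w+f=0\ \text{ in }G,\qquad w=\beta\ \text{ on }\partial_pG,
\end{equation}
with $f=H(D_xv,v,x,t)$. The gradient iteration is the sequence $(\mathcal T^nv)$.

\begin{prop}\label{strong}
Assume C1)--C3).
\begin{enumerate}[(i)]
\item The map $\mathcal T$ is well defined and is a contraction of $(\mathcal C_b^{1,0},\|\cdot\|_\kappa)$ for large $\kappa$. Its fixed point $u^\sigma$ is the unique strong solution of \eqref{eq}. Every bounded classical solution equals $u^\sigma$.

\item Let $U\subset G$ be a compact rectangle. Then $f^\sigma:=H(D_xu^\sigma,u^\sigma,x,t)$ belongs to $\mathcal C^{1/2,1/4}(U)$. If $\sigma_n$ satisfy C1) and $\sigma_n\to\sigma$ uniformly, then $(f^{\sigma_n})$ is bounded in $\mathcal C^{1/2,1/4}(U)$ and $D_x^2u^{\sigma_n}\to D_x^2u^\sigma$ in $L^2(U)$.
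\end{enumerate}
\end{prop}

\begin{proof}
{\bf Step I.} Suppose that $a$ and $f$ are bounded and Lipschitz. By (S1) of the Appendix, \eqref{lin} has a bounded classical solution $w$. We claim that
\begin{gather}
\|w\|_\kappa\le\Bigl(\frac1\kappa+\sqrt{\frac{2}{\nu\kappa}}\Bigr)\|f\|_\kappa^0\qquad\text{if }\beta\equiv0,\label{est1}\\
|w|+|D_xw|\le N,\qquad|w(x,t)-\beta(x,T)|\le N\sqrt{T-t}\qquad\text{in general},\label{est2}
\end{gather}
where $N$ depends only on $\nu$, $T$, $L_\beta$, $\sup|\beta|$ and $\sup|f|$.

The concave function $\phi_\kappa(x):=\kappa^{-1}(1-e^{-x\sqrt{\kappa/\nu}})$ satisfies $\nu\phi_\kappa''-\kappa\phi_\kappa=-1$. Let $\beta\equiv0$ and $\|f\|^0_\kappa=1$. The maximum principle gives $|w|\le e^{\kappa(T-t)}\phi_\kappa(x)$. Now apply the maximum principle for the operator $D_t+a(x,t)D_x^2+a(y,t)D_y^2$ on $\{x>y>0\}\times[0,T)$. It gives
\[
|w(x,t)-w(y,t)|\le2e^{\kappa(T-t)}\phi_\kappa\bigl((x-y)/\sqrt2\bigr).
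\]
Indeed, the operator applied to the right-hand side is at most $-2e^{\kappa(T-t)}$, and the inequality holds for $x=y$, for $t=T$ and, by the previous bound, for $y=0$. This proves \eqref{est1}.

Next let $f\equiv0$, so that $|w|\le\sup|\beta|$. On the time interval $[t_0,T]$ compare $w$ with
\[
\beta(0,t_0)\pm L_\beta\bigl(x+t-t_0+e^{T-t}\phi_1(x)\bigr).
\]
We get $|w(x,t_0)-w(0,t_0)|\le L'x$ with $L':=L_\beta(1+e^T/\sqrt\nu)$. The two-point argument with the barrier $L'(x-y)$ then gives $|D_xw|\le L'$. By linearity, the first part of \eqref{est2} follows. For the second part, compare the solution for general $f$ and $\beta$ with
\[
\beta(x_0,T)\pm\Bigl(L_\beta\sqrt{(x-x_0)^2+2(T-t)/\nu}+(L_\beta+\sup|f|)(T-t)\Bigr)
\]
and set $x=x_0$.

{\bf Step II.} Let $a$ be continuous, and let $f$ be bounded and continuous on $G$. Approximate them locally uniformly by Lipschitz functions $a_n\in[\nu,1/\nu]$ and $f_n$ with $\|f_n\|^0_\kappa\le\|f\|_\kappa^0$. By \eqref{est2} and (S2), a subsequence of the corresponding solutions converges on each compact rectangle, weakly in $W^{2,1}_6$ and uniformly together with the first derivative in $x$. The limit satisfies the equation, \eqref{est1} and \eqref{est2}. By \eqref{est2} it attains the boundary values continuously. It is therefore a strong solution of \eqref{lin}, and it is unique by (S3).

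{\bf Step III.} By \eqref{est1} and C3), $\mathcal T$ has Lipschitz constant at most $1/2$ when $\kappa\ge\kappa_0(\nu,K)$. Its fixed points are exactly the strong solutions of \eqref{eq}. The difference between $u^\sigma$ and a bounded classical solution satisfies a homogeneous linear equation whose lower order coefficients are bounded by $K$, so it vanishes by (S3). This proves (i).

The H\"older continuity of $f^\sigma$ follows from (S2) and C3). If $\sigma_n\to\sigma$ uniformly, then the coefficients $a_n=\sigma_n^2/2$ admit a common $\nu$ and are locally equicontinuous. All the bounds above are thus uniform in $n$. By the compactness argument of Step II and uniqueness, $u^{\sigma_n}\to u^\sigma$ and $f^{\sigma_n}\to f^\sigma$ locally uniformly. Finally,
\[
(D_t+a_nD_x^2)(u^{\sigma_n}-u^\sigma)=(a-a_n)D_x^2u^\sigma+f^\sigma-f^{\sigma_n}
\]
tends to zero locally in $L^6$, and (S2) gives the convergence of the second derivatives.
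\end{proof}

It remains to decide when $D_x^2u^\sigma$ is continuous, which is a local question. Fix a point of $G$ and translate it to the origin. Put
\[
Q_r:=(-r,r)\times(0,r^2),\qquad[h]_r:=\Bigl(\frac1{|Q_r|}\iint_{Q_r}h^2\,dx\,dt\Bigr)^{1/2},
\]
and take $R$ so small that $\bar Q_R$ lies in the translated set $G$. We factor the coefficient as
\begin{equation}\label{factor}
a(x,t)=\xi(x)\gamma(t)e^{g(x,t)},\qquad\xi(x):=\frac{a(x,0)}{a(0,0)},\qquad\gamma(t):=a(0,t),
\end{equation}
so that
\begin{equation}\label{gdef}
g(x,t)=g_\sigma(x,t)=2\log\frac{\sigma(x,t)\sigma(0,0)}{\sigma(x,0)\sigma(0,t)}.
\end{equation}
In the rest of this section $C$ denotes constants that depend only on $\nu$. Let $\mathring W$ be the space of functions in $W^{2,1}_2(Q_R)$ that vanish for $|x|=R$ and for $t=R^2$. The next fact is classical and special to one space dimension (see Krylov \cite{Krylov1D} for its limits in $L^p$).

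\begin{prop}\label{L2}
Let $b:Q_R\to[\nu^3,\nu^{-3}]$ be measurable and let $h\in L^2(Q_R)$. There is a unique $v\in\mathring W$ with $D_tv+bD_x^2v=-h$, and $\|D_x^2v\|_{L^2(Q_R)}\le\nu^{-3}\|h\|_{L^2(Q_R)}$.
\end{prop}

\begin{proof}
For $v\in\mathring W$ we have $\iint D_tv\,D_x^2v=\frac12\int(D_xv(x,0))^2dx\ge0$. Multiplying the equation by $D_x^2v$ gives the estimate, and the equation then bounds $D_tv$. Existence follows by the method of continuity, starting from $b\equiv1$.
\end{proof}

For product coefficients the quantity $\xi D_x^2v$ is Lipschitz, however rough the factors are.

\begin{prop}\label{product}
Let $r\le R$, let $v\in W^{2,1}_2(Q_r)$, and suppose that $D_tv+\xi\gamma D_x^2v$ is constant. Then $w:=\xi D_x^2v$ is Lipschitz on $\bar Q_{r/2}$ and, for every $c\in\R$,
\[
\sup_{Q_{r/2}}\bigl(|w-c|+r|D_xw|+r^2|D_tw|\bigr)\le C[w-c]_r.
\]
In particular, $|w(0,0)-c|\le C[w-c]_r$, and $[w-w(0,0)]_s\le C\frac sr[w-c]_r$ for $0<s\le r$.
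\end{prop}

\begin{proof}
By scaling, let $r=1$. The function
\[
\Pi(x,t):=\int_0^x\int_0^y\frac{dz}{\xi(z)}\,dy-\int_0^t\gamma(s)\,ds
\]
solves the homogeneous equation, and $\xi D_x^2\Pi=1$. After subtracting $c\Pi$ and a multiple of $t$ from $v$, we may assume that $c=0$ and that the equation is homogeneous. In the new time $\theta=\int_0^t\gamma(s)\,ds$ it reads $D_\theta v+\xi(x)D_x^2v=0$, and $w=-D_\theta v$. The coefficient no longer depends on time. After a one-sided mollification in $\theta$, we may therefore assume that $w$ and all its $\theta$-derivatives are $W^{2,1}_2$ solutions of this equation.

Let $\psi$ be one of these solutions, and let $\eta$ be a cutoff function vanishing near the lateral sides and the top of the rectangle. Multiply $\xi^{-1}D_\theta\psi+D_x^2\psi=0$ by $\eta^2\psi$ and by $\eta^2D_\theta\psi$, and integrate by parts. The terms at $\theta=0$ have the favourable sign, and we get
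\begin{align*}
\iint\eta^2(D_x\psi)^2&\le C\iint\bigl((D_x\eta)^2+|\eta D_\theta\eta|\bigr)\psi^2,\\
\iint\eta^2(D_\theta\psi)^2&\le C\iint\bigl((D_x\eta)^2+|\eta D_\theta\eta|\bigr)(D_x\psi)^2.
\end{align*}
Iterate these inequalities on nested rectangles and use the equation. This bounds the $L^2$ norms of $D_x^iD_\theta^jw$, $i,j\le2$, on the image of $Q_{1/2}$ by $C[w]_1$. On a rectangle, the supremum of a function $\psi$ is controlled by the $L^2$ norms of $\psi$, $D_x\psi$, $D_\theta\psi$ and $D_xD_\theta\psi$. Apply this to $w$, $D_xw$ and $D_\theta w$, and remove the mollification.
\end{proof}

Now let $u=u^\sigma$ and $f=f^\sigma$. For $k\ge0$ put $r_k:=2^{-k}R$, $S_k:=Q_{r_k}\setminus Q_{r_{k+1}}$ and
\[
\mu_k:=[g]_{r_k},\qquad s_k:=\sup_{Q_{r_k}}|g|,\qquad\varphi_k:=\sup_{Q_{r_k}}|f-f(0,0)|.
\]
Let $(b_k,f_k)$ equal $(\xi\gamma,f(0,0))$ on $Q_{r_k}$ and $(a,f)$ on $Q_R\setminus Q_{r_k}$. By Proposition \ref{L2} there is a unique $u_k\in u+\mathring W$ such that
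\[
D_tu_k+b_kD_x^2u_k+f_k=0\quad\text{in }Q_R.
\]
Proposition \ref{product} allows us to define
\begin{gather*}
w_k:=\xi D_x^2u_k,\qquad c_k:=w_k(0,0),\qquad h_k:=\gamma(e^g-1)w_k+f-f(0,0),\qquad\delta_k:=[h_k]_{r_k},\\
E_0:=[w_0-c_0]_R,\qquad E_{k+1}:=\tfrac12(E_k+\delta_k).
\end{gather*}

\begin{prop}\label{recursion}
Under C1)--C3), for all $k\ge0$ and $c\in\R$,
\begin{align}
|c_{k+1}-c_k|&\le C\delta_k,\label{r1}\\
[w_k-c_k]_{r_k}&\le CE_k,\label{r2}\\
\delta_k&\le C(\mu_k|c_k|+s_kE_k)+\varphi_k,\label{r3}\\
[\xi D_x^2u-c_k]_{r_k}&\le C(\delta_k+E_k),\label{r4}\\
|c_0-c|+E_0&\le C\bigl([\xi D_x^2u-c]_R+s_0[D_x^2u]_R+\varphi_0\bigr).\label{r5}
\end{align}
\end{prop}

\begin{proof}
Since $\gamma(e^g-1)w_k=(a-\xi\gamma)D_x^2u_k$, subtracting the equations gives
\begin{equation}\label{diff}
(D_t+b_{k+1}D_x^2)(u_{k+1}-u_k)=-h_k\mathbf 1_{S_k},\qquad(D_t+aD_x^2)(u-u_k)=-h_k\mathbf 1_{Q_{r_k}}.
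\end{equation}
By Proposition \ref{L2},
\begin{equation}\label{diff2}
[w_{k+1}-w_k]_{r_{k+1}}+[\xi D_x^2u-w_k]_{r_k}\le C\delta_k.
\end{equation}
Proposition \ref{product} applies to $u_0$ on $Q_R$ and to $u_{j+1}-u_j$ on $Q_{r_{j+1}}$. This gives \eqref{r1}. Writing $w_k=w_0+\sum_{j<k}(w_{j+1}-w_j)$, we also get
\[
[w_k-c_k]_{r_k}\le C\Bigl(2^{-k}E_0+\sum_{j<k}2^{j-k}\delta_j\Bigr)=CE_k.
\]
Inequality \eqref{r3} follows from \eqref{r2} and $|\gamma(e^g-1)|\le C|g|$. Inequality \eqref{r4} follows from \eqref{r2} and \eqref{diff2}. Finally,
\[
(D_t+\xi\gamma D_x^2)(u-u_0)=(\xi\gamma-a)D_x^2u-f+f(0,0),
\]
so $[\xi D_x^2u-w_0]_R\le C(s_0[D_x^2u]_R+\varphi_0)$. Since $|c_0-c|+E_0\le C[w_0-c]_R$ by Proposition \ref{product}, we obtain \eqref{r5}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{strong} it suffices to show that $D_x^2u$ has a continuous version, where $u=u^\sigma$. The equation then gives the same for $D_tu$, and hence $u\in\mathcal C^{2,1}(G)$.

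Fix a compact rectangle $U_0\subset G$ and $R>0$ with $U:=U_0+\bar Q_R\subset G$. Carry out the construction above at each point $z\in U_0$. The constants $N_i$ below do not depend on $z$. We have $\mu_k\le s_k\le2\rho_U(r_k)$ and $\varphi_k\le N_1r_k^{1/2}$. Since $\rho_U$ is nondecreasing, C4) gives $\sum_k\rho_U(r_k)<+\infty$. By \eqref{r1} and \eqref{r3}, the numbers $M_k:=|c_k|+E_k$ satisfy
\[
M_{k+1}\le(1+C\rho_U(r_k))M_k+CN_1r_k^{1/2}.
\]
Together with \eqref{r5}, this gives $M_k\le N_2$. Hence $\delta_k\le N_3(\rho_U(r_k)+r_k^{1/2})$, which is summable. It follows that $E_k\to0$ and that $c_k$ converges to a limit $c(z)$, both uniformly in $z$. Also $\sup_{Q_{r_k}}|\xi-1|\to0$ uniformly in $z$, because $a$ is uniformly continuous on $U$. By \eqref{r4},
\[
\eps_k:=\sup_{z\in U_0}[D_x^2u(z+\cdot)-c(z)]_{r_k}\longrightarrow0.
\]
The Lebesgue differentiation theorem for parabolic cylinders shows that $c=D_x^2u$ almost everywhere in $U_0$. Let $z=(x,t)$ and $\bar z=(\bar x,\bar t)$ be points of $U_0$ with $|x-\bar x|\le r_{k+1}$ and $|t-\bar t|\le r_{k+1}^2$. The cylinders $z+Q_{r_k}$ and $\bar z+Q_{r_k}$ share at least $9/16$ of their area, so $|c(z)-c(\bar z)|\le3\eps_k$. Thus $c$ is continuous.
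\end{proof}

\section{Sharpness of the condition on the volatility}

Let $\omega_1,\omega_2:[0,+\infty)\to[0,+\infty)$ be continuous, concave and nondecreasing functions that vanish exactly at $0$. We consider two classes of volatilities, and attach a function $\omega$ to each.

\begin{itemize}
\item[{\bf V1)}] The volatility is $\sigma=e^\ell$, where $\ell$ ranges over the Banach space $\mathcal C^{\omega_1,\omega_2}$ of bounded functions on $\R\times[0,T]$ with modulus $O(\omega_1)$ in $x$ and $O(\omega_2)$ in $t$. Here
\[
\omega(r):=\min\{\omega_1(r),\omega_2(r^2)\}.
\]

\item[{\bf V2)}] Let $I_1,I_2$ be open intervals, and let $F\in\mathcal C^2(I_1\times I_2)$ be a positive function such that $\partial_1\partial_2\log F$ has no zeros. The volatility is $\sigma(x,t)=F(A(x),B(t))$. The pair $(A,B)$ ranges over the open subset of $\mathcal C^{\omega_1}(\R)\times\mathcal C^{\omega_2}([0,T])$ in which the ranges of $A$ and $B$ are relatively compact in $I_1$ and $I_2$. Here
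\[
\omega(r):=\omega_1(r)\,\omega_2(r^2).
\]
\end{itemize}
Both $\sigma=A(x)+B(t)$ and $\sigma^2=A(x)+B(t)$ are instances of V2), with $I_1=I_2=(0,+\infty)$. Topological notions refer to the parameter $\ell$ or $(A,B)$. Both parameter sets are Baire spaces, and convergence in them implies uniform convergence of $\sigma$.

\begin{thm}\label{sharp}
Assume C2), C3) and C5), and consider one of the classes V1), V2). Problem \eqref{eq} has a bounded classical solution for every volatility in the class if and only if
\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)}{r}\,dr<+\infty.
\end{equation}
If \eqref{dini} fails, then for all volatilities in a dense $G_\delta$ subset of the class there is no bounded classical solution, and $D_x^2u^\sigma$ is essentially unbounded on every open set on which it does not vanish almost everywhere.
\end{thm}

\begin{cor}\label{rigid}
Assume C2), C3) and C5), and let $F\in\mathcal C^2(\R^2)$ be positive. Problem \eqref{eq} with $\sigma=F(A(x),B(t))$ has a bounded classical solution for all bounded continuous $A$ and $B$ if and only if $F(y_1,y_2)=F_1(y_1)F_2(y_2)$ for some functions $F_1,F_2$.
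\end{cor}

Condition C4) measures the uniform distance of $\log\sigma$ from sums $\ell_1(x)+\ell_2(t)$ on parabolic cylinders. The condition of \cite{DEK} measures the mean distance from functions of $t$ alone. The next theorem shows that the mean distance from sums cannot replace them.

\begin{thm}\label{mean}
Assume C2), C3) and C5). There are a volatility $\sigma$ satisfying C1), locally Lipschitz outside a single point, and a constant $N$ with the following properties.
\begin{enumerate}[(i)]
\item For every cylinder $Q=z+Q_r\subset\R\times[0,T]$ with $r\le1$ there are square integrable functions $\ell_1,\ell_2$ of one variable such that
\[
\Bigl(\frac1{|Q|}\iint_Q|\log\sigma(x,t)-\ell_1(x)-\ell_2(t)|^2\,dx\,dt\Bigr)^{1/2}\le Nr^{1/8}.
\]
\item Problem \eqref{eq} has no bounded classical solution.
\end{enumerate}
\end{thm}

The proofs rest on the following formula. We call $z\in(0,+\infty)\times(0,T)$ a \emph{nondegenerate point} for $\sigma$ if $[D_x^2u^\sigma(z+\cdot)-c]_r\to0$ as $r\to0$ for some $c\ne0$. By the Lebesgue differentiation theorem, almost every point at which $D_x^2u^\sigma\ne0$ is nondegenerate. We translate such a point to the origin and put
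\[
\bar a:=a(0,0),\qquad\Gamma(x,t):=\frac{1}{\sqrt{4\pi\bar at}}\,e^{-x^2/(4\bar at)},\quad t>0.
\]
We shall use the identity
\[
D_t\Gamma=\bar aD_x^2\Gamma=\frac{x^2-2\bar at}{4\bar at^2}\,\Gamma
\]
and the bound $|D_t\Gamma|\le C(|x|+\sqrt t)^{-3}$. The measure $D_t\Gamma\,dx\,dt$ is invariant under the dilations $(x,t)\mapsto(rx,r^2t)$.

\begin{prop}\label{formula}
Assume C1)--C3), and let the origin be a nondegenerate point for $\sigma$. For every sufficiently small $R$ there is $\eps_1>0$ with the following property. Let $\tilde\sigma$ be continuous, with $\sup|\tilde\sigma-\sigma|\le\eps_1$ and $\tilde\sigma(0,0)=\sigma(0,0)$. Let $r_k=2^{-k}R$, and let $\Lambda_n\to+\infty$ be a sequence such that $\sum_{k<n}[g_{\tilde\sigma}]_{r_k}=O(\Lambda_n)$. Then
\begin{equation}\label{asym}
\log[D_x^2u^{\tilde\sigma}]_{r_n}=\mathcal I_n(\tilde\sigma)+o(\Lambda_n),\qquad\text{where}\quad\mathcal I_n(\tilde\sigma):=\iint_{Q_R\setminus Q_{r_n}}g_{\tilde\sigma}\,D_t\Gamma\,dx\,dt.
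\end{equation}
\end{prop}

\begin{proof}
Choose $\nu$ so that it is admissible for all $\tilde\sigma$ close to $\sigma$. In this proof $u$, $f$, $a$, $g$ and the objects of Proposition \ref{recursion} refer to $\tilde\sigma$, and $C$ depends only on $\nu$. Let $\eps_0=\eps_0(\nu)>0$ be small enough for Step I below. By Proposition \ref{strong}(ii), the $\mathcal C^{1/2,1/4}$ norm of $f$ near the origin is bounded uniformly over some neighbourhood of $\sigma$. Take first $R$ and then $\eps_1$ small, and use Proposition \ref{strong}(ii) again. We obtain
\begin{equation}\label{small}
\sup_{Q_R}|a-\bar a|\le\eps_0,\qquad[D_x^2u-c]_R\le\eps_0|c|,\qquad\varphi_k\le\eps_0|c|2^{-k/2}\quad(k\ge0).
\end{equation}

{\bf Step I.} We show by induction that
\begin{equation}\label{cone}
|c_k|\ge\tfrac12\bigl(\tfrac9{10}\bigr)^k|c|,\qquad E_k\le|c_k|.
\end{equation}
By \eqref{small}, $s_0\le C\eps_0$ and $|\xi-1|\le C\eps_0$ on $Q_R$. So \eqref{r5} gives $|c_0-c|+E_0\le C\eps_0|c|$, which settles the case $k=0$. Suppose that \eqref{cone} holds for $k$, and put $\hat\delta_k:=\delta_k/|c_k|$ and $\hat E_k:=E_k/|c_k|$. Since $\frac{10}{9}2^{-1/2}<\frac45$, inequality \eqref{r3} gives
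\begin{equation}\label{hat1}
\hat\delta_k\le C(\mu_k+s_k\hat E_k)+2\eps_0\bigl(\tfrac45\bigr)^k.
\end{equation}
In particular $\hat\delta_k\le C\eps_0$. For small $\eps_0$, \eqref{r1} now gives $|c_{k+1}/c_k-1|\le\frac1{10}$, and therefore
\begin{equation}\label{hat2}
\hat E_{k+1}\le\tfrac59(\hat E_k+\hat\delta_k)\le1.
\end{equation}
This completes the induction.

Since $g$ is continuous and $g(0,0)=0$, we have $\mu_k\le s_k\to0$. Hence $\hat\delta_k\to0$ and $\hat E_k\to0$. By \eqref{r4},
\begin{equation}\label{equiv}
[D_x^2u]_{r_n}/|c_n|\longrightarrow1.
\end{equation}
Summing \eqref{hat2} gives $\sum_{k<n}\hat E_k\le\frac94+\frac54\sum_{k<n}\hat\delta_k$. Insert this in the sum of \eqref{hat1}, and absorb the term containing $s_k\le C\eps_0$. We get
\begin{equation}\label{sums}
\sum_{k<n}(\hat\delta_k+\hat E_k)\le C\Bigl(1+\sum_{k<n}\mu_k\Bigr)=O(\Lambda_n).
\end{equation}

{\bf Step II.} We claim that, as $k\to\infty$,
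\begin{equation}\label{increment}
c_{k+1}-c_k=\iint_{S_k}h_k\,D_x^2\Gamma\,dx\,dt+o(\delta_k).
\end{equation}
Only indices with $\delta_k>0$ need attention. On $Q_{2^k}$ define
\[
W_k(x,t):=\delta_k^{-1}\bigl(D_x^2(u_{k+1}-u_k)\bigr)(r_kx,r_k^2t),\qquad\tilde h_k(x,t):=\delta_k^{-1}(h_k\mathbf 1_{S_k})(r_kx,r_k^2t),
\]
and extend both functions by zero to the half-plane $P:=\R\times(0,+\infty)$. By \eqref{diff} and Proposition \ref{L2} they are bounded in $L^2(P)$, and
\[
D_tW_k+D_x^2(\tilde b_kW_k)=-D_x^2\tilde h_k
\]
in the sense of distributions on $Q_{2^k}$. Here $\tilde b_k(x,t):=b_{k+1}(r_kx,r_k^2t)$ tends to $\bar a$ uniformly on bounded sets.

From any subsequence extract a further one along which $W_k\to W$ and $\tilde h_k\to h$ weakly in $L^2(P)$. Then $h$ vanishes outside $Q_1\setminus Q_{1/2}$, and $D_tW+\bar aD_x^2W=-D_x^2h$ in $P$. The function
\[
W^*(x,t):=D_x^2\int_t^{+\infty}\!\!\int_\R\Gamma(y-x,s-t)h(y,s)\,dy\,ds
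\]
solves the same equation, and belongs to $L^2(P)$ by Plancherel's theorem. Thus $W-W^*$ solves the backward heat equation. The interior estimate for that equation gives
\[
|(W-W^*)(z)|\le Cr^{-3/2}\|W-W^*\|_{L^2(z+Q_r)},\qquad z\in P,\ r>0.
\]
Letting $r\to+\infty$, we find $W=W^*$.

By Proposition \ref{product}, the functions $\xi(r_kx)W_k(x,t)$ are uniformly bounded and uniformly Lipschitz on $\bar Q_{1/4}$. They converge weakly to $W^*$ there, and hence uniformly. Evaluating at the origin, we obtain along the subsequence
\[
\frac{c_{k+1}-c_k}{\delta_k}\longrightarrow W^*(0,0)=\iint h\,D_x^2\Gamma.
\]
The numbers $\delta_k^{-1}\iint_{S_k}h_kD_x^2\Gamma=\iint\tilde h_kD_x^2\Gamma$ have the same limit, because $D_x^2\Gamma$ is bounded on $Q_1\setminus Q_{1/2}$. This proves \eqref{increment}.

{\bf Step III.} Write
\[
h_k-\bar ac_kg=\bigl(\gamma(e^g-1)-\bar ag\bigr)c_k+\gamma(e^g-1)(w_k-c_k)+f-f(0,0).
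\]
By \eqref{r2} and the continuity of $\gamma$ and $g$,
\[
[h_k-\bar ac_kg]_{r_k}\le o(\mu_k)|c_k|+Cs_kE_k+\varphi_k.
\]
Also $|D_x^2\Gamma|\le Cr_k^{-3}$ on $S_k$, and $\log(c_{k+1}/c_k)=(c_{k+1}-c_k)/c_k+O(\hat\delta_k^2)$. So \eqref{increment} gives
\[
\log\frac{c_{k+1}}{c_k}=\iint_{S_k}g\,D_t\Gamma\,dx\,dt+o(\mu_k+\hat\delta_k+\hat E_k)+O\bigl((\tfrac45)^k\bigr).
\]
Sum over $k<n$. By \eqref{sums}, and since $\Lambda_n\to+\infty$, the errors add up to $o(\Lambda_n)$. Together with \eqref{equiv} this proves \eqref{asym}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Every volatility in the class satisfies C1) and
\begin{equation}\label{rho}
\rho_U(r)=O(\omega(r)).
\end{equation}
For V1) this follows by grouping the four terms of \eqref{cross} in two ways. For V2) it follows because \eqref{cross} equals
\begin{equation}\label{double}
\int_{A(\bar x)}^{A(x)}\int_{B(\bar t)}^{B(t)}\partial_1\partial_2\log F(y_1,y_2)\,dy_2\,dy_1.
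\end{equation}
So \eqref{dini} implies C4), and Theorem \ref{main} applies. From now on suppose that \eqref{dini} fails.

{\bf Step I} (Reduction to a perturbation). Let $N\in\mathbb N$, and let $\mathcal O$ be an open rectangle with rational vertices whose closure lies in $(0,+\infty)\times(0,T)$. Let $\mathcal F_{\mathcal O,N}$ be the set of members of the class for which
\[
\|D_x^2u^\sigma\|_{L^\infty(\mathcal O)}\le N,\qquad\|D_x^2u^\sigma\|_{L^2(\mathcal O)}\ge1/N.
\]
It is closed by Proposition \ref{strong}(ii). We shall prove that it has empty interior.

This will suffice. By Baire's theorem, the complement of $\bigcup\mathcal F_{\mathcal O,N}$ is then a dense $G_\delta$ set. For $\sigma$ in this set and for every $\mathcal O$, the function $D_x^2u^\sigma$ either vanishes almost everywhere on $\mathcal O$ or is essentially unbounded there. If it vanished almost everywhere on $G$, then $u^\sigma(\cdot,t)$ would be affine and bounded, hence constant, and this contradicts C5). So $u^\sigma\notin\mathcal C^{2,1}(G)$, and by Proposition \ref{strong}(i) there is no bounded classical solution.

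Fix $\sigma\in\mathcal F_{\mathcal O,N}$. Choose a nondegenerate point in $\mathcal O$ and translate it to the origin. Take $R$ as in Proposition \ref{formula}, with $\bar Q_R\subset\mathcal O$, and put
\[
\Lambda_n:=\sum_{k<n}\omega(r_k).
\]
Since $\omega$ is nondecreasing and \eqref{dini} fails, $\Lambda_n\to+\infty$. By \eqref{rho}, formula \eqref{asym} holds for every member $\tilde\sigma$ of the class that is close to $\sigma$ and agrees with it at the origin. For $\tilde\sigma=\sigma$ the left-hand side of \eqref{asym} tends to $\log|c|$, so
\begin{equation}\label{base}
\mathcal I_n(\sigma)=o(\Lambda_n).
\end{equation}
It is enough to find such members $\tilde\sigma$, arbitrarily close to $\sigma$ in the topology of the class, with
\begin{equation}\label{goal}
\limsup_{n\to\infty}\mathcal I_n(\tilde\sigma)/\Lambda_n>0.
\end{equation}
Indeed, $D_x^2u^{\tilde\sigma}$ is then essentially unbounded on $Q_R$, and so $\tilde\sigma\notin\mathcal F_{\mathcal O,N}$.

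The perturbations will be sums of rescaled bumps with disjoint supports. An increment of such a sum involves at most two bumps. The sums therefore have the required moduli, because by concavity and monotonicity
\begin{equation}\label{concave}
\omega_i(r)\min\{1,s/r\}\le\omega_i(s),\qquad r,s>0.
\end{equation}

{\bf Step II} (Class V1). Take a smooth function $\chi\ge0$, not identically zero, with compact support in $\{\frac12<x<1,\ 0<t<1,\ x^2>2\bar at\}$. Then $\iint\chi D_t\Gamma>0$. Put
\[
\ell^*(x,t):=\sum_{k\ge0}\omega(r_k)\,\chi(x/r_k,t/r_k^2).
\]
The $k$th term is supported in $S_k$, and $\ell^*\in\mathcal C^{\omega_1,\omega_2}$ by \eqref{concave}. Let $\tilde\sigma:=\sigma e^{\eps\ell^*}$ with $\eps>0$ small. Since $\ell^*$ vanishes on both axes, $g_{\tilde\sigma}=g_\sigma+2\eps\ell^*$. Hence
\[
\mathcal I_n(\tilde\sigma)=\mathcal I_n(\sigma)+2\eps\Lambda_n\iint\chi\,D_t\Gamma,
\]
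and \eqref{goal} follows from \eqref{base}.

{\bf Step III} (Class V2). Let $\sigma=F(A,B)$ and $\varkappa:=2\,\partial_1\partial_2\log F(A(0),B(0))\ne0$. Introduce the bilinear forms
\[
\mathcal B_n(\tilde A,\tilde B):=\iint_{Q_R\setminus Q_{r_n}}\bigl(\tilde A(x)-\tilde A(0)\bigr)\bigl(\tilde B(t)-\tilde B(0)\bigr)D_t\Gamma\,dx\,dt.
\]
If $(\tilde A,\tilde B)$ belongs to the class, with $\tilde A(0)=A(0)$ and $\tilde B(0)=B(0)$, then \eqref{double} and the continuity of $\partial_1\partial_2\log F$ give
\begin{equation}\label{bilinear}
\mathcal I_n\bigl(F(\tilde A,\tilde B)\bigr)=\varkappa\,\mathcal B_n(\tilde A,\tilde B)+o(\Lambda_n).
\end{equation}

Let $x_*:=\min\{1,\sqrt{\bar a}\}$. Take smooth functions $\chi,\zeta$ with values in $[0,1]$, not identically zero, and compactly supported in $(x_*/2,x_*)$ and $(1/2,1)$, respectively. For an integer $d\ge1$ to be chosen, let $\mathcal N:=\{0,d,2d,\dots\}$ and
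\[
A^*(x):=\sum_{j\in\mathcal N}\omega_1(r_j)\chi(x/r_j),\qquad B^*(t):=\sum_{k\in\mathcal N}\omega_2(r_k^2)\zeta(t/r_k^2).
\]
These functions vanish at $0$. By \eqref{concave} they belong to $\mathcal C^{\omega_1}$ and $\mathcal C^{\omega_2}$. We have
\[
\mathcal B_n(A^*,B^*)=\sum_{j,k\in\mathcal N}\omega_1(r_j)\omega_2(r_k^2)J_{jk},\qquad J_{jk}:=\iint_{Q_R\setminus Q_{r_n}}\chi(x/r_j)\zeta(t/r_k^2)D_t\Gamma\,dx\,dt.
\]
There are three cases.
\begin{itemize}
\item If $j\ge k$, then $x^2<\bar ar_k^2<2\bar at$ on the support of the integrand, so $J_{jk}\le0$. If $j=k<n$, the support lies in $S_k$, and by scaling $J_{kk}=-c_*$, where $c_*>0$ does not depend on $k$, $n$ or $d$.

\item If $n\le j<k$, the support lies in $Q_{r_n}$, so $J_{jk}=0$.

\item If $j<k$ and $j<n$, the support has area at most $r_jr_k^2$, and $|D_t\Gamma|\le Cr_j^{-3}$ on it. So $|J_{jk}|\le C4^{j-k}$. Moreover, $\omega_1(r_j)\omega_2(r_k^2)\le\omega(r_j)$.
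\end{itemize}
For a sufficiently large fixed $d$ we conclude that
\[
\mathcal B_n(A^*,B^*)\le-(c_*-C4^{-d})\sum_{j\in\mathcal N,\ j<n}\omega(r_j)\le-\frac{c_*}{2d}\,\Lambda_n,
\]
where the last step uses that $\omega(r_j)$ is nonincreasing in $j$. For small $\eps>0$, the volatilities
\[
\sigma_\pm:=F(A\pm\eps A^*,\,B\mp\eps\varkappa B^*)
\]
belong to the class and are close to $\sigma$. When we add the two instances of \eqref{bilinear}, the mixed terms cancel. With \eqref{base} this gives
\[
\mathcal I_n(\sigma_+)+\mathcal I_n(\sigma_-)=2\mathcal I_n(\sigma)-2\eps^2\varkappa^2\mathcal B_n(A^*,B^*)+o(\Lambda_n)\ge\Bigl(\frac{\eps^2\varkappa^2c_*}{d}+o(1)\Bigr)\Lambda_n.
\]
So at least one of $\sigma_+$ and $\sigma_-$ satisfies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rigid}]
If $F$ is a product, then $\rho_U\equiv0$ and Theorem \ref{main} applies. Otherwise $\partial_1\partial_2\log F$ is not identically zero, so it has no zeros on some open rectangle. Apply Theorem \ref{sharp} to class V2) on this rectangle, with $\omega_1(r)=\omega_2(r)=|\log r|^{-1/2}$ for small $r$.
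\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
{\bf Step I} (Construction). As in the previous proof, C5) implies that the constant volatility $1$ has a nondegenerate point. Translate it to the origin, and take $R\le\frac12$ and $\eps_1$ from Proposition \ref{formula}. Define
\[
\Phi(s):=\log\log\log(16+1/s),\qquad\ell(x,t):=\Phi(|t|+x^4)-\Phi(x^2+t^2),\qquad\ell(0,0):=0.
\]
The function $\Phi$ is positive and decreasing, and
\begin{equation}\label{Phi}
-s\Phi'(s)=\frac{1}{(1+16s)\log(16+1/s)\log\log(16+1/s)}\le1.
\end{equation}
If $q:=x^2+|t|\le1$, then both arguments of $\Phi$ in the definition of $\ell$ lie in $[q^2/2,q]$. Also $\Phi(q^2/2)-\Phi(q)\to0$ as $q\to0$. So $\ell$ is continuous and bounded, and it is locally Lipschitz away from the origin. Put $\sigma:=e^{\eps\ell}$, with $\eps>0$ so small that $\sup|\sigma-1|\le\eps_1$.

{\bf Step II} (Proof of (i)). Off the axes, write $\ell=\Phi(|t|)-\Phi(x^2)+\psi$. By \eqref{Phi},
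\[
|\psi|\le\log\Bigl(1+\frac{x^4}{|t|}\Bigr)+\log\Bigl(1+\frac{t^2}{x^2}\Bigr)\le C\Bigl(\frac{x^4}{|t|}\Bigr)^{1/8}+C\Bigl(\frac{t^2}{x^2}\Bigr)^{1/8}.
\]
The averages of $|t|^{-1/4}$ and $|x|^{-1/2}$ over any cylinder $Q=z+Q_r$ are at most $Cr^{-1/2}$. Therefore
\begin{equation}\label{psi}
\Bigl(\frac1{|Q|}\iint_Q\psi^2\Bigr)^{1/2}\le C\varrho^{1/2}r^{-1/4}\qquad\text{if }Q\subset\{|x|\le3\varrho,\ |t|\le3\varrho^2\}.
\end{equation}
Take $\varrho=r^{3/4}\ge r$. If the inclusion holds, \eqref{psi} gives the bound $Cr^{1/8}$. If it does not, then $|x|\ge\varrho$ throughout $Q$, or $|t|\ge\varrho^2$ throughout $Q$. By \eqref{Phi}, $|D_x\ell|\le6/|x|$ and $|D_t\ell|\le3/|t|$. So on $Q$ the function $\ell$ differs from a function of one variable by at most $Cr/\varrho=Cr^{1/4}$. This proves (i).

{\bf Step III} (Proof of (ii)). By \eqref{gdef},
\[
g_\sigma(x,t)=2\eps\bigl(\ell(x,t)-\ell(x,0)-\ell(0,t)\bigr)=2\eps\bigl(\Phi(t^2)-\Phi(x^4)+\psi(x,t)\bigr).
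\]
Let $\lambda(r):=(\log r^{-4}\cdot\log\log r^{-4})^{-1}$ for $r\le\frac12$. By \eqref{psi} with $\varrho=r$, we have $[\psi]_r\le Cr^{1/4}=o(\lambda(r))$. By \eqref{Phi}, for $(x,t)\in Q_1$ with $x\ne0$ the quotient
\[
\frac{\Phi(r^4t^2)-\Phi(r^4x^4)}{\lambda(r)}
\]
is bounded in absolute value by $2|\log(x^2/t)|$, and it tends to $2\log(x^2/t)$ as $r\to0$. By dominated convergence,
\begin{equation}\label{blow}
\frac{g_\sigma(rx,r^2t)}{\lambda(r)}\longrightarrow4\eps\log\frac{x^2}{t}\qquad\text{in }L^2(Q_1).
\end{equation}
The measure $\log(x^2/t)D_t\Gamma\,dx\,dt$ is invariant under $(x,t)\mapsto(2x,4t)$. Both $Q_1\setminus Q_{1/2}$ and $\R\times[\frac14,1)$ are fundamental domains for this map in the half-plane $t>0$. Since $\int_\R D_t\Gamma\,dx=0$ and $\int_\R\log(x^2)\,\Gamma\,dx=\log t+\mathrm{const}$, we obtain
\[
\iint_{Q_1\setminus Q_{1/2}}\log\frac{x^2}{t}\,D_t\Gamma\,dx\,dt=\int_{1/4}^1\frac{dt}{t}=\log4.
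\]
Put $\Lambda_n:=\sum_{k<n}\lambda(r_k)$. Then $\Lambda_n\to+\infty$, because $\lambda(r_k)$ is of order $1/(k\log k)$. By \eqref{blow}, $[g_\sigma]_{r_k}=O(\lambda(r_k))$ and $\iint_{S_k}g_\sigma D_t\Gamma=(4\eps\log4+o(1))\lambda(r_k)$. Proposition \ref{formula}, applied to $\sigma$ as a perturbation of the constant $1$, gives
\[
\log[D_x^2u^\sigma]_{r_n}=(4\eps\log4+o(1))\Lambda_n\longrightarrow+\infty.
\]
So $D_x^2u^\sigma$ is essentially unbounded near an interior point, and (ii) follows from Proposition \ref{strong}(i).
\end{proof}

\begin{rem}
The counterexamples need no control. For $H\equiv1$ and $\beta\equiv0$, the It\^o--Krylov formula \cite[Section 2.10]{Krylov} gives $u^\sigma(x,t)=\mathbb E(\tau(x,t)\wedge T)-t$. Here $\tau(x,t)$ is the first time at which a weak solution of $dX_s=\sigma(X_s,s)\,dW_s$, $X_t=x$, hits zero. By \eqref{est2} this function is Lipschitz in $x$ for every $\sigma$ satisfying C1). Theorems \ref{sharp} and \ref{mean} thus give volatilities whose expected terminated hitting time satisfies condition A4) of \cite{Z} but is not of class $\mathcal C^{2,1}$.
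\end{rem}

\section*{Appendix}

\subsection*{Function spaces}
The space $\mathcal C_b^{1,0}$ consists of the functions on $G$ that are bounded and continuous together with their first derivative in $x$. Following \cite{Z}, we put
\[
\|f\|_\kappa^0:=\sup_{(x,t)\in G}e^{-\kappa(T-t)}|f(x,t)|,\qquad\|v\|_\kappa:=\|v\|_\kappa^0+\|D_xv\|_\kappa^0.
\]
The space $W^{2,1}_p(U)$ consists of the functions $v$ with $v,D_xv,D_x^2v,D_tv\in L^p(U)$. The space $\mathcal C^{\omega_1,\omega_2}$ consists of the bounded functions $\ell$ such that
\[
|\ell(x,t)-\ell(\bar x,\bar t)|\le N\bigl(\omega_1(|x-\bar x|)+\omega_2(|t-\bar t|)\bigr)
\]
for some $N$. Its norm is $\sup|\ell|$ plus the least such $N$. The spaces $\mathcal C^{\omega_i}$ of functions of one variable are defined in the same way. The space $\mathcal C^{1/2,1/4}$ corresponds to $\omega_1(r)=r^{1/2}$ and $\omega_2(r)=r^{1/4}$.

\subsection*{Standard facts on linear equations}
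Let $a$ be continuous, with $\nu\le a\le1/\nu$.
\begin{itemize}
\item[(S1)] If $a$ and $f$ are bounded and Lipschitz on $\bar G$, and $\beta$ satisfies C2), then \eqref{lin} has a bounded classical solution. See Rubio \cite[Theorem 3.1]{Rubio}.

\item[(S2)] For every compact rectangle $U\subset G$ there is a compact rectangle $U'$ with $U\subset U'\subset G$ such that, for $v\in W^{2,1}_6(U')$,
\[
\|v\|_{W^{2,1}_6(U)}\le N\bigl(\|D_tv+aD_x^2v\|_{L^6(U')}+\|v\|_{L^6(U')}\bigr).
\]
The constant $N$ depends only on $U$, $U'$, $\nu$ and the modulus of continuity of $a$ on $U'$. The left-hand side controls the norms of $v$ and $D_xv$ in $\mathcal C^{1/2,1/4}(U)$. See \cite[Chapter IV, Section 10, and Chapter II, Lemma 3.3]{LSU}.

\item[(S3)] Let $b$ and $c$ be bounded and measurable. Let $v\in\mathcal C(\bar G)$ be bounded and locally in $W^{2,1}_2$. If $D_tv+aD_x^2v+bD_xv+cv\ge0$ almost everywhere and $v\le0$ on $\partial_pG$, then $v\le0$. This follows from the Aleksandrov--Krylov maximum principle \cite[Chapter VII]{Lieberman}, applied on bounded rectangles to $v-\eps e^{N(T-t)}(1+x)$ with $N$ large.
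\end{itemize}

\begin{thebibliography}{99}

\bibitem{BS} E. A. Baderko and K. V. Semenov, \emph{On the fundamental solution of a parabolic equation with Dini continuous coefficients}, Differ. Uravn. 59 (2023), 193--207 (in Russian).

\bibitem{Dong} H. Dong, \emph{Gradient estimates for parabolic and elliptic systems from linear laminates}, Arch. Ration. Mech. Anal. 205 (2012), 119--149.

\bibitem{DEK} H. Dong, L. Escauriaza and S. Kim, \emph{On $C^{1/2,1}$, $C^{1,2}$, and $C^{0,0}$ estimates for linear parabolic operators}, J. Evol. Equ. 21 (2021); arXiv:1912.08762.

\bibitem{DK} H. Dong and S. Kim, \emph{Partial Schauder estimates for second-order elliptic and parabolic equations: a revisit}, Int. Math. Res. Not. (2019); arXiv:1502.00886.

\bibitem{Ilin} A. M. Il'in, \emph{On parabolic equations whose coefficients do not satisfy the Dini condition}, Mat. Zametki 1 (1967), 71--80; English transl.: Math. Notes 1 (1967), 46--51.

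\bibitem{Kr1} S. N. Kruzhkov, \emph{Estimates for the highest derivatives of solutions of elliptic and parabolic equations with continuous coefficients}, Mat. Zametki 2 (1967), 549--560 (in Russian).

\bibitem{Kr2} S. N. Kruzhkov, \emph{Nonlinear parabolic equations with two independent variables}, Trudy Moskov. Mat. Obshch. 16 (1967), 329--346 (in Russian).

\bibitem{Krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Krylov1D} N. V. Krylov, \emph{On parabolic equations in one space dimension}, Comm. Partial Differential Equations 41 (2016); arXiv:1505.02330.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{Lieberman} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{MM} V. Maz'ya and R. McOwen, \emph{Asymptotics for solutions of elliptic equations in double divergence form}, Comm. Partial Differential Equations 32 (2007), 191--207.

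\bibitem{Rubio} G. Rubio, \emph{The Cauchy--Dirichlet problem for a class of linear parabolic differential equations with unbounded coefficients in an unbounded domain}, Int. J. Stoch. Anal. (2011), 1--35.

\bibitem{Wang} X.-J. Wang, \emph{Schauder estimates for elliptic and parabolic equations}, Chinese Ann. Math. Ser. B 27 (2006), 637--642.

\bibitem{Z} D. Zawisza, \emph{Stochastic exit-time control on the half-line over a finite horizon}, arXiv preprint, March 2025.

\end{thebibliography}
\end{document}
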